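# On the Pathwise Convergence and Chaos of the Gibbs Sampler in $R^d$

Claude

*Autonomous unpublished manuscript*

Two copies of the systematic scan Gibbs sampler are run with the same random numbers, each coordinate being drawn by inversion. The target is smooth and strongly log-concave, with condition number $\kappa$. It is proved that the copies merge almost surely, at an exponential rate, if $\kappa\le1+c(\log d)^{-3/2}$, although uniform contraction can fail as soon as $\kappa>(\sqrt d+1)/(\sqrt d-1)$. On the other hand, for every large $d$ there is a bounded perturbation of a Gaussian, with $\kappa\le1+11(\log d)^{-1/11}$, for which the sampler has a positive Lyapunov exponent and the copies fail to merge from almost every pair of initial points.

AMS 2020 subject classifications: 60J22, 65C05, 37H15.

Key words and phrases: Gibbs sampler, nonlinear autoregression, common random numbers, Lyapunov exponent, synchronization, Dobrushin condition.

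## 1. INTRODUCTION

A Monte Carlo Markov chain is computed by applying a fixed map to the present state and to fresh random numbers. One may ask whether its law forgets the initial point. One may also ask whether the computed path does, that is, whether two runs with the same random numbers merge. This second property underlies coupling diagnostics [14] and circular coupling [17], and related contraction hypotheses are used in Markov chain quasi-Monte Carlo [9]. See [10] for the general theory. We study it for the systematic scan Gibbs sampler in $R^d$, with each coordinate drawn by inverting its conditional distribution function.

Let the target be proportional to $\exp(-V)$, where $0<\alpha_1\le\nabla^2V\le\alpha_2$, and put $\kappa=\alpha_2/\alpha_1$. We first recall what is known. Two Langevin diffusions for such a target always merge when they share their noise. If $V$ is quadratic, the Gibbs sampler is a linear autoregression with the Gauss–Seidel matrix [2, 19], so its runs also always merge.

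Hwang and Sheu [13] carried this representation over to general $V$. They wrote the sampler as a nonlinear autoregression around the coordinate descent map $\Psi$. They showed that a power of $\Psi$ contracts towards the minimum of $V$, and deduced geometrical convergence of the law. Explicit bounds for the law were obtained later, in [3] for the random scan and in [12] for both scans. For the paths, the general criteria we know of are monotonicity and conditions of Dobrushin type, as in [20].

Thus the question arises whether the autoregression of [13] is stable, as its Gaussian model and the diffusion are. We prove the following.

(i) The sampler contracts distances uniformly if $\kappa<(\sqrt d+1)/(\sqrt d-1)$. For any larger $\kappa$ there is a target for which no power of $\Psi$ is a contraction and no power of the sampler is a Wasserstein contraction (Theorem 3.1).

(ii) Nevertheless, any two runs merge almost surely and exponentially fast if $\kappa\le1+c(\log d)^{-3/2}$. More generally, $\kappa$ may be arbitrary if the off-diagonal part of $\nabla^2V$ has operator norm at most $c\alpha_1(\log d)^{-3/2}$ (Theorem 3.3).

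(iii) For every large $d$ there is a target with $\kappa\le1+11(\log d)^{-1/11}$ for which the sampler is chaotic. Its Lyapunov exponent is positive, and two runs from almost any pair of points stay apart for a positive fraction of the time (Theorem 4.1). The stationary chain is not even a function of its past random numbers (Corollary 4.2).

Hence no dimension-free bound $\kappa\le\kappa_0$ with $\kappa_0>1$ guarantees stability. The range of $\kappa-1$ which does guarantee it shrinks only polylogarithmically, whereas Dobrushin's condition gives order $d^{-1/2}$. The exponents in (ii) and (iii) do not match, and the dimensions in (iii) are very large. Statement (iii) concerns common random numbers with inversion; other couplings of the same chain may succeed.

The idea behind (ii) is that a stationary path cannot stay aligned with the expanding directions used in (i). The conditional second moment matrix of a unit tangent vector, given the state, has entropy at most $\log d$. This limits how much the matrix can vary during a sweep. The resulting estimate is akin to the noncommutative Doob inequality [15].

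For (iii) we use a Toeplitz matrix of small norm whose triangular part is large, in the spirit of Oswald's examples for overrelaxation [18]. It makes one collective mode rotate with very little damping. A single non-Gaussian coordinate makes the speed of rotation depend on the amplitude. Noise and shear then produce chaos, a mechanism known for diffusions [4, 8].

Section 2 contains the assumptions and two lemmas. Statements (i) and (ii) are proved in Section 3, and (iii) in Section 4. Standard facts are collected in the Appendix.

## 2. ASSUMPTIONS AND PRELIMINARY RESULTS

Let $d\ge2$ and let $\mu$ have density proportional to $\exp(-V)$. We always assume the condition of [13]:

(A) $V$ is smooth and $\alpha_1I\le\nabla^2V(x)\le\alpha_2I$ for all $x$, with $\alpha_1>0$.

Let $J(x)$ be $\nabla^2V(x)$ with its diagonal replaced by zeros, and let $\varepsilon>0$ satisfy $\|J(x)\|\le\varepsilon\alpha_1$ for all $x$. Any positive $\varepsilon\ge\kappa-1$ will do. Dilations change neither $\kappa$ nor $\varepsilon$.

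The $k$th update replaces $x_k$ by the $U_k$-quantile of its conditional law given the other coordinates, where $U_k$ is uniform on $(0,1)$. Its transition operator $P_k$ is an orthogonal projection in $L^2(\mu)$. A sweep performs the updates $1,\dots,d$ and defines a map $F(x,U)$. With independent $U^{(0)},U^{(1)},\dots$, put
$$X^{(0)}(x)=x,\qquad X^{(n+1)}(x)=F(X^{(n)}(x),U^{(n)}).$$
Let $\Psi:R^d\to R^d$ be the sweep in which each update minimizes $V$ in its coordinate.

The chain has a positive continuous transition density and is positive Harris recurrent [13, Appendix]. Lemmas 2.4, 2.5 and Corollary 3.4 of [13] give
$$E|X^{(m)}(x)-\Psi^m(x)|^2\le C(m,d,\alpha_1,\alpha_2),\qquad \sup_nE|X^{(n)}(x)|^2<\infty. \tag{2.1}$$

Fix $k$, a point $x$ with $x_k=t$, and a vector $v$. On the line through $x$ in direction $e_k$, let $W(s)$ be the restriction of $V$ and $g(s)$ that of $\sum_{j\ne k}v_j\partial_jV$. Thus $g'=(Jv)_k$. Let $p\propto e^{-W}$ be the conditional density and $\bar g=\int gp$. Differentiate, in direction $v$, the quantile whose value is $t$. By the implicit function theorem the result is
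$$a_k(x,v)=-\frac1{p(t)}\int_t^\infty(g(s)-\bar g)\,p(s)\,ds. \tag{2.2}$$

**LEMMA 2.1.** *Let $\theta=(\kappa-1)/(2\sqrt\kappa)$. Then*
$$|a_k(x,v)|\le\min(\varepsilon,\theta)\Big(\sum_{j\ne k}v_j^2\Big)^{1/2},\qquad P_k[a_k(\cdot,v)^2]\le\alpha_1^{-2}P_k[(Jv)_k^2].$$

*Proof.* Let $\Theta$ be the distribution function of $p$, and let $\Gamma(s,t)=\Theta(s\wedge t)-\Theta(s)\Theta(t)\ge0$. By Fubini's theorem,
$$a_k=-p(t)^{-1}\int\Gamma(s,t)g'(s)\,ds.$$
The same identity with $W'$ in place of $g$ gives $\int\Gamma(s,t)W''(s)\,ds=p(t)$. So $a_k$ is obtained from $-g'/W''$ by applying a Markov kernel, and this kernel is reversible for $W''p$. Jensen's inequality gives $\int a_k^2W''p\le\int(g')^2p/W''$, which proves the second assertion.

For the first it is enough to bound $g'/W''$. The bound with $\varepsilon$ is clear. After a dilation, $\|\nabla^2V-I\|\le\delta=(\kappa-1)/(\kappa+1)$. The $k$th column of $\nabla^2V$ is then within distance $\delta$ of $e_k$. The tangent of its angle with $e_k$ is therefore at most $\delta/\sqrt{1-\delta^2}=\theta$. ∎

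In particular, $F(\cdot,U)$ is $C^1$ with Lipschitz constant at most $L=(1+\theta^2)^{d/2}$. Let $D_n$ be the Jacobian of $X^{(n)}(\cdot)$ at an independent point with law $\mu$. By subadditivity, the *Lyapunov exponent*
$$\lambda=\lim_{n\to\infty} n^{-1}E\log\|D_n\|\in[-\infty,\infty)$$
exists.

A *stationary sweep* is a sequence $X^{[0]},\dots,X^{[d]}$, adapted to a filtration $(\mathcal F_k)$, such that $X^{[0]}$ has law $\mu$ and $X^{[k]}$ has law $P_k(X^{[k-1]},\cdot)$ given $\mathcal F_{k-1}$. The vector fields in the next proof are a linearized form of the triangular maps used in [3].

**LEMMA 2.2.** *Assume $\varepsilon\lceil\log_2d\rceil\le\frac12$. For a stationary sweep, $a<b$, and $f,g\in L^2(\mu)$,*
$$\|f-g\|_{L^2(\mu)}^2\le4E|f(X^{[a]})-g(X^{[b]})|^2.$$

*Proof.* Take $\alpha_1=1$. We first show that $P_d\cdots P_1$ has norm at most $\frac12$ on functions of mean zero. Put $f_0=f$ and $f_j=P_jf_{j-1}$. The Poincaré inequality on lines and the Riesz theorem give functions $b_j$ with
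$$\langle f_{j-1}-f_j,\psi\rangle=\langle b_j,\partial_j\psi\rangle,\qquad\|b_j\|\le\|f_{j-1}-f_j\|,$$
for all smooth $\psi$ with $\psi,\partial_j\psi\in L^2(\mu)$. Hence $\sum_j\|b_j\|^2\le\|f\|^2$.

Let $t_k\in C_c^\infty(R^k)$ depend on $x_1,\dots,x_k$, and set
$$\varphi_k=t_k\partial_kV-\partial_kt_k,\qquad\varphi=\sum_k\varphi_k.$$
Integration by parts gives
$$\|\varphi\|^2=\int\Big(t\cdot\nabla^2V\,t+\sum_k(\partial_kt_k)^2\Big)d\mu\ge\|t\|^2.$$
These $\varphi$ are dense among the functions of mean zero. Indeed, a function orthogonal to all of them does not depend on $x_d$, then not on $x_{d-1}$, and so on.

Since $\langle f_k,\varphi_k\rangle=0$ and $\partial_j\varphi_k=J_{jk}t_k$ for $j>k$,
$$\langle f_d,\varphi\rangle=-\int\sum_{j>k}b_jJ_{jk}t_k\,d\mu.$$
By repeated bisection, the lower triangular part of $J$ is a sum of $\lceil\log_2d\rceil$ matrices, each a direct sum of submatrices of $J$. Its norm is thus at most $\frac12$. So $|\langle f_d,\varphi\rangle|\le\frac12\|f\|\|\varphi\|$, as claimed.

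Apply this to the conditional law of $x_{a+1},\dots,x_b$ given the other coordinates. Let $\Pi$ be the corresponding conditional expectation, $f_\perp=f-\Pi f$ and $g_\perp=g-\Pi g$. Then
$$E|f(X^{[a]})-g(X^{[b]})|^2\ge\|\Pi(f-g)\|^2+\|f_\perp\|^2+\|g_\perp\|^2-\|f_\perp\|\|g_\perp\|\ge\tfrac14\|f-g\|^2.\qquad∎$$

## 3. PATHWISE CONVERGENCE OF THE GIBBS SAMPLER

We begin with the limits of uniform contraction. Part (i) is Dobrushin's argument.

**THEOREM 3.1.** *Let $\kappa_d=(\sqrt d+1)/(\sqrt d-1)$.*

(i) *If $\kappa<\kappa_d$, then $\Psi$ and all the maps $F(\cdot,U)$ contract the maximum norm by the factor $\theta\sqrt{d-1}<1$.*

(ii) *If $\kappa>\kappa_d$, there are $V$ satisfying* (A) *with this $\kappa$, and $r>1$, with the following property. For every $m\ge1$ there are $x\ne y$ such that both $|\Psi^m(x)-\Psi^m(y)|$ and $|EX^{(m)}(x)-EX^{(m)}(y)|$ exceed $r^m|x-y|$.*

*Proof.* Part (i) follows from Lemma 2.1 and the bound on $g'/W''$ in its proof.

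For (ii), let $d^{-1/2}<\delta'<\delta=(\kappa-1)/(\kappa+1)$. Let $S_k$ be a reflection taking $e_k$ to the unit vector
$$\delta'e_k+\sqrt{(1-\delta'^2)/(d-1)}\,\sum_{j\ne k}e_j,$$
and put $H_k=I-\delta'S_k$. Suppose that the $k$th minimization ends at a point with Hessian $H_k$. Its derivative then replaces $v_k$ by $r_0$ times the average of the other coordinates, where
$$r_0=\delta'\sqrt{(d-1)/(1-\delta'^2)}>1.$$
Fix $1<r<r_0$.

Let $Q$ have diagonal entries $1$ and all other entries $-\delta'/d$. Run $m$ sweeps of coordinate descent for $\frac12x\cdot Qx$ from $\mathbf 1=(1,\dots,1)$. Each update strictly decreases its coordinate and keeps it positive. So the $md$ points visited are distinct and nonzero.

Near each point $q$ produced by a $k$th update, add the function
$$\tfrac12\chi(x)\,(x-q)\cdot(H_k-Q)(x-q).$$
Here $0\le\chi\le1$, $\chi=1$ near $q$, and the supports are disjoint, compact and avoid $0$. If $\chi$ is a slowly varying function of $\log|x-q|$, then $|x-q||\nabla\chi|+|x-q|^2|\nabla^2\chi|$ is as small as we please. The Hessian then stays within $\delta$ of $I$. Call the total addition $w_m$.

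The orbit is unchanged, and the derivative of $m$ sweeps sends $\mathbf 1$ to a vector with all entries at least $r_0^m$. Hence some nearby pair of points is expanded by a factor exceeding $r^m$. Finally put
$$V(x)=\tfrac12x\cdot Qx+\sum_mR_m^2w_m(x/R_m),$$
where $R_m$ increases so fast that the dilated supports and orbits lie in disjoint annuli. The first bound in (2.1) does not depend on $R_m$. So the assertion on the means also holds when each $R_m$ is large enough. ∎

Along a stationary path the situation is quite different. In the rest of this section $\alpha_1=1$ and
$$\gamma=\varepsilon(\log d)^{3/2}.$$

**LEMMA 3.2.** *Consider a stationary sweep and an $\mathcal F_0$-measurable unit vector $w$. Let $v_k$ be $\mathcal F_k$-measurable, put*
$$y^k=(v_1,\dots,v_{k-1},0,w_{k+1},\dots,w_d),$$
*and assume for $1\le k\le d$ that*
$$|v_k|\le|y^k|,\qquad E[v_k^2\mid\mathcal F_{k-1}]\le4E[(J(X^{[k]})y^k)_k^2\mid\mathcal F_{k-1}]. \tag{3.1}$$
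*There are universal $c,C>0$ such that $E\log(|v|\vee\gamma)\le\log(C\gamma)$ if $\gamma\le c$.*

We postpone the proof until the end of this section.

**THEOREM 3.3.** *There are universal $c,C>0$ such that, under* (A) *and $\varepsilon(\log d)^{3/2}\le c$, we have for all $x,y\in R^d$*
$$\limsup_{n\to\infty}\frac1n\log|X^{(n)}(x)-X^{(n)}(y)|\le\lambda\le\log\big(C\varepsilon(\log d)^{3/2}\big)\le-2\quad\text{a.s.}$$
*This applies in particular if $\kappa\le1+c(\log d)^{-3/2}$.*

*Proof.* We choose $c$ so small that $\varepsilon\le1$ and $\log(C\gamma)\le-2$.

*Step 1. The exponent.* By Lemma 2.1, the image of a unit vector under the Jacobian of a sweep satisfies (3.1). Applying Lemma 3.2 to successive sweeps gives $E\log|D_nw|\le n\log(C\gamma)$. Take $w$ independent and uniform on the sphere. Then $E\log\|D_n\|\le E\log|D_nw|+C(d)$, so $\lambda\le\log(C\gamma)$.

*Step 2. Suitable random numbers bring any two points arbitrarily close.* In the notation of (2.2), let $t^*$ minimize $W$ and set
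$$\bar a_k(x,v)=-\frac{g(t)-g(t^*)}{W'(t)}.$$
Its absolute value is at most the average of $|g'|$ between $t^*$ and $t$. Since $p$ decreases away from $t^*$, Hardy's inequality gives $\int\bar a_k^2p\le4\int(g')^2p$. Thus the recursion $v_k=\bar a_k(X^{[k]},y^k)$ also satisfies (3.1).

For $t>t^*$, formula (2.2) reads
$$a_k=-\frac{E_p[g\mid s>t]-\bar g}{E_p[W'\mid s>t]}.$$
Both $E_p[s-t\mid s>t]$ and $E_p|s-t^*|$ are bounded. Also $\nabla V$ and $t^*$ are Lipschitz in $x$, and $W'(t)\ge t-t^*$. The case $t<t^*$ is symmetric. Consequently, for each fixed $D$,
$$\sup_{|x'-x|\le D,\ |v|\le1}|a_k(x',v)-\bar a_k(x,v)|\to0\quad\text{uniformly as }|t-t^*|\to\infty. \tag{3.2}$$

Fix $x,y,n$. Let $\Xi^{(1)},\dots,\Xi^{(n+1)}$ be a stationary Gibbs chain for $V_R(\cdot)=R^{-2}V(R\,\cdot)$. This potential has the same $\alpha_1,\alpha_2,\varepsilon$. Its coefficient $\bar a_k$ at $\xi$ is that of $V$ at $R\xi$.

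Choose the $U$'s so that the sampler for $V$ goes from $x$ through $R\Xi^{(1)},\dots,R\Xi^{(n+1)}$, and use the same $U$'s from $y$. The differences satisfy $|\Delta_j|\le L^j|x-y|$, and we may suppose that they never vanish.

After the first sweep, each distance $|t-t^*|$ is $R$ times a variable whose density is bounded uniformly in $R$. By (3.2) and the mean value theorem, $\Delta_{j+1}/|\Delta_j|$ differs from the result of the $\bar a$-recursion with $w=\Delta_j/|\Delta_j|$ by a bounded error. This error tends to zero in probability as $R\to\infty$. Lemma 3.2, applied to $V_R$, gives
$$E\log(|\Delta_{j+1}|/|\Delta_j|)\le-1,\qquad 1\le j\le n,$$
for large $R$. So some choice of the $U$'s yields $|\Delta_{n+1}|\le e^{-n}L|x-y|$. One more sweep can take the first point to $0$.

*Step 3. Conclusion.* We follow a familiar scheme; compare [11]. Let $\ell_j$ be the Lipschitz constant of the $j$th block of $m$ sweeps on the ball of radius $r$ about $X^{(jm)}$. For the stationary chain, $m^{-1}E\log\ell_0\to\lambda$ as $r\downarrow0$ and then $m\to\infty$. Fix $m,r$ with $E\log\ell_0<0$. The products $\ell_0\cdots\ell_{j-1}$, $j\ge0$, tend to zero a.s., so their supremum $S$ is finite. A second path starting within distance $r/S$ merges with the first.

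Let $\pi(x,y)$ be the probability that the two paths merge, and let
$$O=\{(x,y):|x|<1,\ |x-y|<\eta\}.$$
The transition density is bounded below on the unit ball. Hence on $O$,
$$\pi\ge c'\,P_\mu\{|X^{(0)}|<1,\ L\eta S<r\}>0$$
if $\eta$ is small. By Step 2 and continuity, every pair reaches $O$ with positive probability, and this probability is lower semicontinuous in the pair. So $\pi$ is bounded below by a positive number on each compact set.

By (2.1), almost surely the pair has a bounded subsequence. By Lévy's zero-one law, $\pi(X^{(n)}(x),X^{(n)}(y))$ converges to the indicator of merging. Therefore $\pi\equiv1$.

Finally, for any $m,r$, the distance is eventually below $r$. Theorem A1 bounds its exponential rate by $m^{-1}E\log\ell_0$. Let $r\downarrow0$ and then $m\to\infty$. ∎

*Proof of Lemma 3.2.* Let $\tau$ be the first $k$ with $v_1^2+\dots+v_k^2>d^2$, and put $\tilde v_k=v_k1_{\{k\le\tau\}}$. Then $\tilde v$ still satisfies (3.1), and $1+|\tilde v|^2\le\Lambda:=4d^2$. Set $m=1+E|\tilde v|^2$. For $0\le k\le d$ define
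$$\hat y^k=(w;\tilde v_1,\dots,\tilde v_{k-1},0,\dots,0)\in R^{2d},\qquad M_k(x)=E[\hat y^k(\hat y^k)^T\mid X^{[k]}=x].$$
For $a<b$ let
$$M_{ab}(x)=E[\hat y^a(\hat y^a)^T\mid X^{[b]}=x]=E[M_a(X^{[a]})\mid X^{[b]}=x].$$
The second equality is the Markov property. Write $\|\cdot\|_2$ for the Hilbert–Schmidt norm in $L^2(\mu)$.

The function $\phi(t)=t\log(t/(e\Lambda))$ is convex and decreasing on $[0,\Lambda]$. Put
$$\Phi_k=\int\operatorname{tr}\phi(M_k)\,d\mu,\qquad\Phi_{ab}=\int\operatorname{tr}\phi(M_{ab})\,d\mu.$$
Since $M_{ab}$ is a compression of $M_b$, Lemma A2(ii) gives
$$\Phi_b\le\Phi_{ab},\qquad\|M_b^{1/2}-M_{ab}^{1/2}\|_2^2\le3\sum_{a\le k<b}E\tilde v_k^2, \tag{3.3}$$
where $\tilde v_0=0$.

Now apply Lemma 2.2 entrywise, and then Lemma A2(i) to $A=M_a(X^{[a]})$ and $B=M_{ab}(X^{[b]})$. As $E[A\mid X^{[b]}]=B$, we have $\ker B\subset\ker A$ a.s. and $E\operatorname{tr}(A\log B)=E\operatorname{tr}(B\log B)$. This gives
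$$\|M_a^{1/2}-M_{ab}^{1/2}\|_2^2\le4(\Phi_a-\Phi_{ab})\le4(\Phi_a-\Phi_b). \tag{3.4}$$
Moreover $0\ge\Phi_k\ge-m\log(2ed\Lambda)$, by Jensen's inequality.

Let $\Pi_k:R^{2d}\to R^d$ send $(w;v)$ to $(v_1,\dots,v_{k-1},0,w_{k+1},\dots,w_d)$, with $\Pi_0(w;v)=w$. Put $R_k=\Pi_kM_k^{1/2}$. Then
$$R_b-R_a=\Pi_b(M_b^{1/2}-M_a^{1/2})+(\Pi_b-\Pi_a)M_a^{1/2},$$
and the last term has squared norm $\sum_{a<k\le b}Ew_k^2$. Sum (3.3) and (3.4) over the dyadic intervals $(a,b]\subset(0,d]$ of any one length. The entropy terms telescope, and we obtain
$$\sum_{(a,b]}\|R_b-R_a\|_2^2\le Cm\log d. \tag{3.5}$$

By the binary expansion of $k$, the matrix $R_k-R_0$ is a sum of such increments, at most one of each length. For any one matrix function $R$ we have $\sum_k\|e_k^TJR\|_2^2\le\varepsilon^2\|R\|_2^2$. Also $\|R_0\|_2=1$. The triangle inequality over the lengths, as in the Rademacher–Menshov theorem, now gives
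$$\Big(\sum_k\|e_k^TJR_k\|_2^2\Big)^{1/2}\le\varepsilon+\varepsilon(1+\log_2d)(Cm\log d)^{1/2}.$$
By (3.1), $m-1$ is at most four times the square of the left side. Thus $m-1\le C\gamma^2m$, and $E|\tilde v|^2\le2C\gamma^2$ for small $\gamma$.

Finally, $|v|^2\le2^d$ by (3.1), so
$$\log(|v|\vee\gamma)\le\log(|\tilde v|\vee\gamma)+d\,1_{\{\tau\le d\}}.$$
Since $P\{\tau\le d\}\le2C\gamma^2/d^2$, the lemma follows from Jensen's inequality. ∎

## 4. CHAOS OF THE GIBBS SAMPLER

**THEOREM 4.1.** *For every sufficiently large $d$ there is a potential of the form*
$$V(x)=\tfrac12x\cdot Qx+\delta\cos x_1$$
*which satisfies* (A) *with $\kappa\le1+11(\log d)^{-1/11}$ and has $\lambda>0$. Moreover, there are a proper linear subspace of $R^d$ and $c_V>0$ such that, whenever $x-y$ is outside this subspace,*
$$\liminf_{n\to\infty}\frac1n\sum_{j<n}\min\big(1,|X^{(j)}(x)-X^{(j)}(y)|\big)\ge c_V\quad\text{a.s.} \tag{4.1}$$

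**COROLLARY 4.2.** *Let $(X^{(n)},U^{(n)})_{n\in Z}$ be the stationary sampler. Under the assumptions of Theorem 3.3, $X^{(0)}$ is a measurable function of $U^{(-1)},U^{(-2)},\dots$. For the potential of Theorem 4.1 it is not.*

*Proof.* Start two runs from independent points with law $\mu$. Their mean square distance after $n$ sweeps is
$$2E\big|X^{(0)}-E[X^{(0)}\mid U^{(-1)},\dots,U^{(-n)}]\big|^2.$$
It tends to zero in the first case, by uniform integrability, and does not in the second. Now use martingale convergence. ∎

We turn to the construction. An independent Gaussian coordinate can be appended, so let $d=2N+2$, and put $\delta=(\log N)^{-1/11}$. Below $\delta$ is small, and the constants $c,C$ do not depend on it.

*The non-Gaussian coordinate.* Let
$$p_h(t)\propto\exp(-\tfrac12(t-h)^2-\delta\cos t),$$
let $q(h,U)$ be its quantile function, and let $\sigma(h)=\int\sin t\,p_h(t)\,dt$. The function $\sigma$ is odd, periodic and smooth in $(h,\delta)$, and it equals $e^{-1/2}\sin h$ at $\delta=0$. The mean of $p_h$ is $h+\delta\sigma(h)$. As in (2.2),
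$$\partial_hq=1+\delta\beta(h,q),\qquad\beta(h,t)=\frac1{p_h(t)}\int_t^\infty(\sin s-\sigma(h))\,p_h(s)\,ds.$$
Differentiation gives
$$\partial_t\beta=(t-h-\delta\sin t)\beta-\sin t+\sigma(h). \tag{4.2}$$

Use the displayed integral for $t\ge h$ and the complementary one for $t\le h$. This shows that $|\beta|\le C/(1+|t-h|)$ and $|\partial_h\beta|\le C$. By (4.2), $\beta$ is therefore Lipschitz in $(h,t)$. By the proof of Lemma 2.1, $\partial_hq$ lies in $[(1+\delta)^{-1},(1-\delta)^{-1}]$. So does its mean at $h=0$, which we denote by $s_0=1+\delta\sigma'(0)$.

*The potential.* Let $B$ be a universal constant, to be fixed in Lemma 4.3. Let $b$ be the least integer with
$$K:=\delta\sum_{j=1}^b\frac1j\ge16\sqrt e\,B\,\delta^{-5}.$$
Then $K\delta^5\to16\sqrt e\,B$ as $\delta\to0$, and $\log b\le C\delta^{-6}$.

Define the Hermitian $N\times N$ matrix $T$ by
$$T_{jk}=\frac i{j-k}\quad\text{if }0<|j-k|\le b,\qquad T_{jk}=0\quad\text{otherwise}.$$
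The partial sums of $\sum_j j^{-1}\sin jt$ are bounded by $2$, so $\|T\|\le4$. Let $\mathbf e=N^{-1/2}(1,\dots,1)$. For $w=w_1+iw_2\in\mathbb C$ and $z\in\mathbb C^N$, put $Y=\mathbf e^*z$ and
$$V=\frac{w_1^2}2+\delta\cos w_1+\frac{w_2^2}{2s_0}+\frac12z^*(I+\delta T)z-\delta\operatorname{Re}(\bar wY).$$
The real coordinates are ordered $w_1,w_2,\operatorname{Re}z_1,\operatorname{Im}z_1,\dots$. We have $\|\nabla^2V-I\|\le5\delta$, which gives the stated bound on $\kappa$.

Let $T_-$ be the lower triangular part of $T$ and $S=(I+\delta T_-)^{-1}$. The Hermitian part of $S^{-1}$ is at least $\frac12$, so $\|S\|\le2$.

Sweep $n$ first draws $w_1^{(n)}$ from $p_{h_n}$, where $h_n=\delta\operatorname{Re}Y_n$, and $w_2^{(n)}$ from the normal law with mean $s_0\delta\operatorname{Im}Y_n$ and variance $s_0$. It then sets
$$z^{(n+1)}=z^{(n)}+S\big(\delta w^{(n)}\mathbf e+\xi^{(n)}-(I+\delta T)z^{(n)}\big), \tag{4.3}$$
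where $\xi^{(n)}$ is standard Gaussian in $R^{2N}$.

The Jacobian in $z$ is the real linear map $A_n=A(\omega_n)$, where $\omega_n=\partial_hq-s_0$ satisfies $|\omega_n|\le3\delta$ and
$$A(\omega)v=Mv+\omega\,\ell(v)u,\qquad M=I+S(s_0\delta^2\mathbf e\mathbf e^*-I-\delta T),$$
$$u=\delta^2S\mathbf e,\qquad\ell(v)=\operatorname{Re}\mathbf e^*v.$$
Note that $\|A(\omega)\|\le4$ for $|\omega|\le3\delta$.

*The reduced chain.* Put $\nu=1/(1+iK)$ and $\eta=K\sqrt{b/N}$. For small $\delta$,
$$\log(1/\eta)\ge\tfrac13\delta^{-11}. \tag{4.4}$$
All but $b$ of the column sums of $\delta T_-$ equal $iK$, and the same holds for its row sums. Therefore
$$\mathbf e^*S=\nu\mathbf e^*+O(\eta),\qquad\delta\,\mathbf e^*T=O(\eta). \tag{4.5}$$

This leads us to define a chain in $\mathbb C$ by
$$\hat Y_{n+1}=\hat Y_n+\nu(\delta\hat w^{(n)}+\zeta_n-\hat Y_n).$$
Here $\hat w^{(n)}$ is drawn from $\hat Y_n$ as above, and $\zeta_n$ is standard Gaussian in $R^2$. Since $|1-\nu|^2+|\nu|^2=1$, the $Y$-marginal of
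$$\exp\Big(-\frac{w_1^2}2-\delta\cos w_1-\frac{w_2^2}{2s_0}-\frac{|Y|^2}2+\delta\operatorname{Re}(\bar wY)\Big) \tag{4.6}$$
is invariant. The Jacobians of the reduced chain are
$$\hat A_nv=\rho v+\hat\omega_n(\operatorname{Re}v)\hat u,\qquad\rho=\frac{iK+s_0\delta^2}{1+iK},\qquad\hat u=\delta^2\nu.$$
Unless otherwise stated, both chains are stationary.

**LEMMA 4.3.** *There is $B$ such that, for all small $\delta$ and all $n$,*
$$E\log\|\hat A_n\cdots\hat A_1\|\ge n/K^2.$$

This is proved at the end of the section. Lyapunov exponents need not be lower semicontinuous, so Lemma 4.3 does not pass directly to the sampler. We bridge the gap by averaging over a rank one perturbation, a device borrowed from localization theory [1].

**LEMMA 4.4.** *Let $\mathcal G_n$ be generated by all the $z^{(j)}$ and by the $w^{(j)}$ with $j\ne n$. For every $\mathcal G_n$-measurable $Z$ and $r>0$,*
$$P\{|\omega_n-Z|\le\delta r\}\le Cr^{1/8}. \tag{4.7}$$
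*Consequently, for $\mathcal G_n$-measurable real $Z_0,Z_1$, not both zero,*
$$E\log^-\frac{|Z_0+\omega_nZ_1|}{|Z_0|\vee|Z_1|}\le C\log K, \tag{4.8}$$
*where $\log^-t=\max(0,-\log t)$. The same holds for the reduced chain.*

*Proof.* By (4.3), the transition density from $(z^{(n)},w)$ to $z^{(n+1)}$, as a function of $w$, is proportional to $\exp(-\delta^2|w|^2/2+\text{a linear term})$. So the conditional density of $w_1^{(n)}$ given $\mathcal G_n$ is bounded by $C$. The same is true of the reduced chain.

Fix $h$ and a constant $a$, and let $f(t)=\beta(h,t)-a$. As $\beta$ is bounded, we need only consider $|a|\le C$ and small $r$. With $\psi=t-h-\delta\sin t$, equation (4.2) gives
$$(f'-\psi f)''=(1+\delta a)\sin t,\qquad(f'-\psi f)'''=(1+\delta a)\cos t.$$
Hence $\max_{0\le j\le4}|f^{(j)}|\ge c/R$ on $|t-h|\le R$, for $R\ge1$. By (4.2), also $\max_{j\le5}|f^{(j)}|\le CR^5$ there.

Cut this interval into $CR^7$ pieces, on each of which one derivative of order at most four has modulus at least $c/(2R)$. For $R=r^{-1/64}$, Lemma A3 bounds the length of $\{|f|\le r,\ |t-h|\le R\}$ by $CR^8r^{1/4}=Cr^{1/8}$. Since $P\{|w_1^{(n)}-h_n|>R\}\le Ce^{-R^2/2}$, we get (4.7).

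In (4.8) the ratio is at least $\frac12$ if $|Z_0|\ge|Z_1|$. Otherwise it equals $|\omega_n+Z_0/Z_1|$, and (4.7) applies. ∎

*Proof of Theorem 4.1. Step 1. A criterion involving finitely many sweeps.* For $m<n$ put
$$G(m,n)=\ell(A_{n-1}\cdots A_{m+1}u),\qquad g_n=E\log|G(0,n)|.$$
Define $\hat G$ and $\hat g_n$ in the same way for the reduced chain. For $m<j<n$,
$$G(m,n)=Z_0+\omega_jG(m,j)G(j,n), \tag{4.9}$$
where $Z_0$, $G(m,j)$ and $G(j,n)$ are $\mathcal G_j$-measurable.

We have $G(j,j+1)=\delta^2/(1+K^2)+O(\eta)\ge K^{-3}$. Apply (4.7) and (4.9) to each ratio $G(0,j+1)/G(0,j)$. This gives
$$P\{\log|G(0,n)|\le-n(4\log K+t)\}\le Cne^{-t/8},\qquad t\ge0, \tag{4.10}$$
and likewise for $\hat G$. In particular $g_n$ and $\hat g_n$ are finite.

By (4.8), (4.9) and stationarity, $g_{m+n}\ge g_m+g_n-C_0\log K$. Since $|G(0,n)|\le\|A_{n-1}\cdots A_1\|$, superadditivity gives
$$\lambda\ge\lim_{m\to\infty}\frac{g_m}m\ge\frac{g_n-C_0\log K}n\quad\text{for every }n. \tag{4.11}$$

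*Step 2. The criterion holds for the reduced chain.* Let $D=\hat A_{n-2}\cdots\hat A_2$. Then $\hat G(0,n)$ is affine in each of $\hat\omega_1$ and $\hat\omega_{n-1}$. Its four coefficients are
$$\operatorname{Re}(\rho D(\rho\hat u)),\qquad\operatorname{Re}\hat u\,\operatorname{Re}(\rho D\hat u),\qquad\operatorname{Re}\hat u\,\operatorname{Re}(D(\rho\hat u)),\qquad(\operatorname{Re}\hat u)^2\operatorname{Re}(D\hat u).$$
Since $|\rho|\to1$, $\arg\rho\sim1/K$ and $\operatorname{Re}\hat u\ge K^{-3}$, one of them has modulus at least $K^{-C}\|D\|$. Two applications of (4.8), together with Lemma 4.3, give
$$\hat g_n\ge(n-3)K^{-2}-C\log K.$$
We can therefore fix $n\le CK^2\log K$ with $\hat g_n\ge C_0\log K+3$.

*Step 3. Comparison of the two chains.* Under $\mu$, the law of $(w,Y)$ is (4.6) with $|Y|^2$ divided by $\mathbf e^*(I+\delta T)^{-1}\mathbf e=1+O(\eta)$. The two laws are thus at variational distance $O(\eta)$. Couple them so that $E|Y_0-\hat Y_0|\le C\sqrt\eta$. Use the same uniform variables for $w$ and $\hat w$, and take $\zeta_j=\mathbf e^*\xi^{(j)}$.

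The measure $\mu$ is centered and its covariance is at most $2I$. So (4.3) and (4.5) yield
$$E|Y_{j+1}-\hat Y_{j+1}|\le2E|Y_j-\hat Y_j|+C\eta.$$
Moreover $|\omega_j-\hat\omega_j|\le C|Y_j-\hat Y_j|$, and
$$|\mathbf e^*A_jv-\hat A_j\mathbf e^*v|\le C(\eta+|\omega_j-\hat\omega_j|)|v|,\qquad|\mathbf e^*u-\hat u|\le C\eta.$$
It follows that $E|G(0,n)-\hat G(0,n)|\le C^n\sqrt\eta$.

Let $H=C_1n\log K$ with $C_1$ large. By (4.10), replacing $\log|t|$ by $\log(|t|\vee e^{-H})$ changes each of $g_n,\hat g_n$ by at most $\frac12$. The truncated logarithm has Lipschitz constant $e^H$. Hence
$$|g_n-\hat g_n|\le1+e^HC^n\sqrt\eta\le2,$$
by (4.4) and $n\log K=O(\delta^{-10}\log^2(1/\delta))$. Now (4.11) gives $\lambda\ge\lim_m g_m/m>0$.

*Step 4. Two runs stay apart.* From now on $\delta$ is fixed, and constants $C'$ may depend on it. Define the seminorm
$$\|v\|_*=\max_{0\le j<2N}16^{-j}|\ell(M^jv)|.$$
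Its kernel $\mathcal N$ is a proper real subspace. By the Cayley–Hamilton theorem, $\mathcal N$ is invariant under every $A(\omega)$.

Each $A(\omega)$ with $|\omega|\le3\delta$ is invertible. Indeed, $A(\omega)v=0$ means
$$T_-^*v=\delta\,(s_0\mathbf e^*v+\omega\operatorname{Re}\mathbf e^*v)\,\mathbf e.$$
The last row gives $\mathbf e^*v=0$. Back substitution then gives $v_N=\dots=v_2=0$, and hence $v=0$. So the $A(\omega)$ induce a compact family of invertible maps on $\mathbb C^N/\mathcal N$.

Let $\Phi_m=A_{m-1}\cdots A_0$, and let $v$ be a measurable function of $z^{(0)}$ with $\|v\|_*=1$. Choose $j$ attaining the maximum in $\|v\|_*$. We have
$$\ell(\Phi_jv)=\ell(M^jv)+\sum_{k<j}\omega_kG(k,j)\ell(M^kv),\qquad|G(k,j)|\le4^{j-k}.$$
Therefore $|\ell(\Phi_jv)|\ge\frac12$.

The coefficient of $\omega_j$ in $\ell(\Phi_{2N}v)$ is $G(j,2N)\ell(\Phi_jv)$. Using (4.8) and (4.10) for each possible $j$, we get $E\log|\ell(\Phi_{2N}v)|\ge-C'$. Using (4.8) once more, at time $2N$, we obtain for $m>2N$
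$$E\log\|\Phi_mv\|_*\ge g_{m-2N}-C'.$$
Fix $m$ for which the right side is at least $1$. Then the bounded function
$$\chi(z)=\inf_{\|v\|_*=1}E[\log\|\Phi_mv\|_*\mid z^{(0)}=z]$$
has $\mu$-mean at least $1$.

Now start two runs at any points whose $z$-components differ by $\Delta_0\notin\mathcal N$. By the mean value theorem,
$$\Delta_{j+1}=A(\tilde\omega_j)\Delta_j,\qquad|\tilde\omega_j|\le3\delta,\qquad|\tilde\omega_j-\omega_j|\le C|\Delta_j|,$$
where $\omega_j$ belongs to the first run. Hence
$$\log\frac{\|\Delta_{(k+1)m}\|_*}{\|\Delta_{km}\|_*}\ge\log\frac{\|A_{(k+1)m-1}\cdots A_{km}\Delta_{km}\|_*}{\|\Delta_{km}\|_*}-C'\min(1,|\Delta_{km}|).$$

The first term on the right is bounded, and its conditional mean is at least $\chi(z^{(km)})$. By the strong law for martingales and Theorem A1, its averages have lower limit at least $1$. The averages of the left side have upper limit at most $0$, by (2.1) and the Borel–Cantelli lemma. This proves (4.1) with $c_V=1/(mC')$. ∎

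*Proof of Lemma 4.3.* We drop the hats. Let $\varphi=\arg v$ be the direction of a tangent vector. The pair $(Y,\varphi)$ is a Feller chain and $\varphi$ lies on a circle. So it has a stationary law $\pi_\delta$ whose $Y$-marginal is the stationary one. Let a prime denote the value after one step. It suffices to show that
$$\liminf_{\delta\to0}K^2E_{\pi_\delta}\log|v'/v|\ge2. \tag{4.12}$$
As $\delta\to0$, $Y$ tends in law to a standard Gaussian, with bounded moments of every order. Pass to any subsequence along which $\pi_\delta$ has a limit $\pi$.

Let $\tau(h)=\sigma(h)-\sigma'(0)h$. Its cubic Taylor coefficient tends to $-1/(6\sqrt e)$. We have
$$E[w\mid Y]=s_0\delta Y+\delta\tau(\delta\operatorname{Re}Y),\qquad E[\omega\mid Y]=\delta\tau'(\delta\operatorname{Re}Y).$$
Also $\nu/\rho\sim-i/K$, $\log|\rho|\sim-1/(2K^2)$ and $\arg\rho\sim1/K$. By the choice of $K$,
$$Y'=\rho\Big(Y+K^{-2}\big(\tfrac83iB(\operatorname{Re}Y)^3+o(1)\big)+K^{-1}\zeta\Big),$$
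$$v'/v=\rho\Big(1+K^{-2}\big(8iB(\operatorname{Re}Y)^2e^{-i\varphi}\cos\varphi+o(1)\big)+K^{-1}\zeta_*\Big).$$
Here $\zeta$ and $\zeta_*$ are conditionally centered. The variable $\zeta$ has covariance $I+o(1)$ and bounded moments, and $|\zeta_*|\le C\delta^3$. Each $o(1)$ is bounded by a fixed polynomial in $|Y|$ times a number tending to zero.

Apply stationarity to a smooth compactly supported function of $(Y,\varphi)$, and multiply by $K$. The limit shows that $\pi$ is invariant under the rotations $(Y,\varphi)\mapsto(e^{it}Y,\varphi+t)$. So under $\pi$ the angle $\varphi$ is uniform and independent of
$$Z=Ye^{-i\varphi}=Z_1+iZ_2.$$
Averaging over $\varphi$ with $Z$ fixed turns $\frac83(\operatorname{Re}Y)^3e^{-i\varphi}$ into $|Z|^2Z$. It turns $8(\operatorname{Re}Y)^2e^{-i\varphi}\cos\varphi$ into $2|Z|^2+Z^2$. Thus the limit of the expression in (4.12) is
$$-\tfrac12-2B\,E_\pi[Z_1Z_2]. \tag{4.13}$$

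Next apply stationarity to $\psi(Z)$, with $\psi\in C_c^\infty(R^2)$, and multiply by $K^2$. The phase of $\rho$ cancels in $Z'$. Taylor's formula and the same averages give
$$E_\pi[\Delta\psi+\mathbf b\cdot\nabla\psi]=0,\qquad\mathbf b(Z)=-Z-4iBZ_1^2Z. \tag{4.14}$$

By Theorem A4, $Z$ has a density $f$, and
$$\mathcal I:=\int\frac{|\nabla f|^2}f=\int\mathbf b\cdot\nabla f=-\int f\operatorname{div}\mathbf b=2-8B\,E_\pi[Z_1Z_2].$$
The integration by parts is justified because $|Z|=|Y|$ has all moments. So (4.13) equals $\mathcal I/4-1$. This is an instance of the Fisher information identity used in [5].

It remains to choose $B$ so that $\mathcal I\ge12$ for every solution of (4.14) with the given law of $|Z|$. If this were impossible, there would be solutions with $B\to\infty$ and $\sqrt f$ bounded in $W^{1,2}(R^2)$. Their densities are tight and bounded in $L^2$. So a subsequence converges to a probability density $f_\infty$.

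Dividing (4.14) by $B$ shows that the nonzero function $Z_1^2f_\infty$ is rotation invariant. But $Z_1^{-2}$ is not integrable on any circle about the origin. Hence $f_\infty$ has infinite integral, a contradiction. ∎

## APPENDIX

We state here the general results used above.

**THEOREM A1** [16, Theorem 17.1.7]. *For a positive Harris recurrent chain, the averages of an integrable function converge a.s. to its stationary mean, from every initial point.*

This applies to the Gibbs sampler observed every $m$ sweeps, together with the random numbers of the next $m$ sweeps. By truncation it extends to functions which are bounded above and have mean $-\infty$.

**LEMMA A2.** *Let $A,B$ be nonnegative definite matrices.*

(i) *If $\ker B\subset\ker A$, then*
$$\|A^{1/2}-B^{1/2}\|_{HS}^2\le\operatorname{tr}(A\log A-A\log B-A+B).$$

(ii) *If $B=\Pi A\Pi$ for an orthogonal projection $\Pi$, then the ordered eigenvalues of $B$ are at most those of $A$, and*
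$$\|A^{1/2}-B^{1/2}\|_{HS}^2\le3\operatorname{tr}(A-B).$$

*Proof.* For (i), expand both sides in the two eigenbases and use $(\sqrt s-\sqrt t)^2\le s\log(s/t)-s+t$.

The first part of (ii) is the minimax principle. Put $S=\Pi A^{1/2}\Pi$. Then $B\ge S^2$, so $B^{1/2}\ge S$, and
$$\operatorname{tr}(A^{1/2}B^{1/2})\ge\operatorname{tr}S^2=\operatorname{tr}B-\|\Pi A^{1/2}(I-\Pi)\|_{HS}^2\ge\operatorname{tr}B-\operatorname{tr}(A-B).$$
The assertion follows by expanding the square. ∎

**LEMMA A3** (see [7]). *If $j\ge1$ and $|f^{(j)}|\ge a>0$ on an interval, then the set where $|f|\le r$ in that interval has length at most $C_j(r/a)^{1/j}$.*

**THEOREM A4** [6, Theorem 3.1.2]. *Let $\pi$ be a probability measure on $R^n$ with $|\mathbf b|\in L^2(\pi)$ and $\int(\Delta\psi+\mathbf b\cdot\nabla\psi)\,d\pi=0$ for all $\psi\in C_c^\infty$. Then $\pi$ has a density $f$ with $\sqrt f\in W^{1,2}(R^n)$. Moreover, $\nabla f/f$ is the orthogonal projection of $\mathbf b$ onto the closure of $\{\nabla\psi:\psi\in C_c^\infty\}$ in $L^2(\pi)$.*

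## REFERENCES

1. M. Aizenman and S. Molchanov, Localization at large disorder and at extreme energies: An elementary derivation, *Comm. Math. Phys.* **157** (1993), 245–278.
2. Y. Amit and U. Grenander, Comparing sweep strategies for stochastic relaxation, *J. Multivariate Anal.* **37** (1991), 197–222.
3. F. Ascolani, H. Lavenant, and G. Zanella, Entropy contraction of the Gibbs sampler under log-concavity, arXiv:2410.00858.
4. P. H. Baxendale and L. Goukasian, Lyapunov exponents for small random perturbations of Hamiltonian systems, *Ann. Probab.* **30** (2002), 101–134.
5. J. Bedrossian, A. Blumenthal, and S. Punshon-Smith, A regularity method for lower bounds on the Lyapunov exponent for stochastic differential equations, *Invent. Math.* **227** (2022), 429–516.
6. V. I. Bogachev, N. V. Krylov, M. Röckner, and S. V. Shaposhnikov, "Fokker–Planck–Kolmogorov Equations," Amer. Math. Soc., Providence, 2015.
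7. A. Carbery, M. Christ, and J. Wright, Multidimensional van der Corput and sublevel set estimates, *J. Amer. Math. Soc.* **12** (1999), 981–1015.
8. D. Chemnitz and M. Engel, Positive Lyapunov exponent in the Hopf normal form with additive noise, *Comm. Math. Phys.* **402** (2023), 1807–1843.
9. S. Chen, J. Dick, and A. B. Owen, Consistency of Markov chain quasi-Monte Carlo on continuous state spaces, *Ann. Statist.* **39** (2011), 673–701.
10. P. Diaconis and D. Freedman, Iterated random functions, *SIAM Rev.* **41** (1999), 45–76.
11. F. Flandoli, B. Gess, and M. Scheutzow, Synchronization by noise, *Probab. Theory Related Fields* **168** (2017), 511–556.
12. A. Goyal, G. Deligiannidis, and N. Kantas, Mixing time bounds for the Gibbs sampler under isoperimetry, arXiv:2506.22258.
13. C.-R. Hwang and S.-J. Sheu, On the geometrical convergence of Gibbs sampler in $R^d$, *J. Multivariate Anal.* **66** (1998), 22–37.
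14. V. E. Johnson, Studying convergence of Markov chain Monte Carlo algorithms using coupled sample paths, *J. Amer. Statist. Assoc.* **91** (1996), 154–166.
15. M. Junge, Doob's inequality for non-commutative martingales, *J. Reine Angew. Math.* **549** (2002), 149–190.
16. S. P. Meyn and R. L. Tweedie, "Markov Chains and Stochastic Stability," Springer-Verlag, London, 1993.
17. R. M. Neal, Circularly-coupled Markov chain sampling, arXiv:1711.04399.
18. P. Oswald, On the convergence rate of SOR: A worst case estimate, *Computing* **52** (1994), 245–255.
19. G. O. Roberts and S. K. Sahu, Updating schemes, correlation structure, blocking and parameterization for the Gibbs sampler, *J. Roy. Statist. Soc. Ser. B* **59** (1997), 291–317.
20. N.-Y. Wang and L. Wu, Convergence rate and concentration inequalities for Gibbs sampling in high dimension, *Bernoulli* **20** (2014), 1698–1716.
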